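# The Cost of Immunizing an Arbitrary Undirected Network: A Discrepancy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose, Bodine-Baron, Hassibi and Wierman minimized the social cost of a linearized SIS epidemic, meaning vaccination cost plus disease cost, on an Erdős–Rényi network. We ask whether another network with the same spectral radius $\lambda$ can be substantially more expensive. For undirected networks and a perfect vaccine at a uniform price $c_v$, we show that none can. The optimal cost per node exceeds their formula by at most $100c_v/\lambda$, and the order of this error is best possible.

The bound follows from a rounding theorem. Let $\beta$ and $\delta$ be the infection and recovery rates. Any stable fractional immunization policy on $n$ nodes can be replaced by a set of immunized nodes, with no increase in disease cost and at most $100n\beta/\delta+20$ extra doses. It also follows that every graph has an induced subgraph on at least a fraction $s$ of its nodes with spectral radius below $s\lambda+100$, where restricted invertibility gives an error of order $\sqrt\lambda$. The constant is not optimized, and the epidemic bounds are informative only when $\delta/\beta>100$.

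## 1. Introduction

One of the oldest conclusions of mathematical epidemiology is that a well-mixed population is protected once a fraction $1-1/R_0$ of it is immune, where $R_0$ is the basic reproduction number [2]. For an SIS (Susceptible–Infected–Susceptible) process on a network, the role of $R_0$ is played by $\beta\lambda/\delta$, with $\lambda$ the largest eigenvalue of the adjacency matrix [9, 20].

Work on network immunization falls into two groups. In the first, protection is divisible: each node or class of nodes is immunized to some degree, as in [8, 13, 15]. In the second, a node is either removed or left alone. Reducing the spectral radius with the fewest removals is then NP-hard [19], and Saha et al. [18] give bicriteria algorithms with logarithmic approximation factors.

Bose, Bodine-Baron, Hassibi and Wierman [7] study the *cost* accumulated over the whole epidemic. Without immunization, they show that the cost on any stable network is at most the cost on an Erdős–Rényi network of the same spectral radius. With immunization, they find the optimal social cost for the Erdős–Rényi network only. These two results suggest a question: *is the Erdős–Rényi network still the worst case once we may immunize?* The random immunization used in [7] cannot settle this, since on many networks it leaves an unstable cluster and an infinite linearized cost.

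We answer the question for simple undirected networks, a perfect vaccine and uniform prices. Our contributions are as follows.

1. Every stable fractional policy can be rounded to a set of nodes, with no increase in disease cost and at most $100n\beta/\delta+20$ extra doses (Theorem 1).
2. The optimal social cost per node is at most the Erdős–Rényi formula plus $100c_v/\lambda$. A similar bound uses only the degree sequence (Theorem 2).
3. If $R_0\ge1$, immunizing a suitable fraction of at most $1-1/R_0+100/\lambda$ of the nodes makes the network stable. Likewise, for every $s\in[0,1]$, some set of at least $sn$ nodes induces a spectral radius below $s\lambda+100$ (Theorem 3).

The upper bounds on cost hold for the stochastic SIS process as well as for its linearization. For the linearization, the constant 100 cannot be replaced by any number below 1. Our gain is in the order of the error: the epidemic bounds say nothing when $\delta/\beta\le100$.

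The closest earlier results concern the third item. Berman, Halpern, Kaftal and Weiss [6] partition the nodes into $r$ classes, each inducing spectral radius at most $\lambda/r$. This settles $s=1/r$ with no error, but gives nothing for $s>1/2$. For general $s$, the best bound we know comes from restricted invertibility. When $sn$ is an integer, Theorems 1.3 and 1.4 of Ravichandran [17] give $sn$ nodes inducing spectral radius at most
$$b-\frac{(1-s)n}{\operatorname{tr}(bI-A)^{-1}}\qquad\text{for every } b>\lambda,$$
where $A$ is the adjacency matrix. With $\operatorname{tr}A=0$, $\operatorname{tr}A^2\le n\lambda$ and $b=\lambda+\sqrt\lambda$, this is at most $s\lambda+\sqrt\lambda$. We replace $\sqrt\lambda$ by a constant. The degree form of Theorem 3 is a spectral counterpart of the Caro–Wei type bounds of Alon, Kahn and Seymour [1] and Joret and Petit [10].

Our technique comes from *discrepancy theory*. We move a fractional point, avoiding a few harmful directions, until almost all its mass lies on integer coordinates. This idea goes back to Beck and Fiala [5]; see also [12], and [11, 14] for versions guided by a potential function. Resolvents are used as potentials in [4], and concave penalties are a classical way to force integrality [16]. What we add is a pair of penalties that outweigh the curvature of the disease cost, however close the system is to its threshold, while costing only $O(1+n\beta/\delta)$ doses.

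Sections 2 and 3 describe the network and infection models. Section 4 contains the rounding theorem and the bound on the social cost, and Section 5 examines their tightness. Section 6 treats herd immunity and computation, and Section 7 concludes. The main lemma is proved in the appendix.

## 2. Network Model

Let $G$ be a simple undirected graph on nodes $1,\dots,n$, with adjacency matrix $A$, degrees $d_i$ and spectral radius $\lambda=\lambda_{\max}(A)$. For a set of nodes $K$, let $A_K$ be the adjacency matrix of the induced subgraph and $\mathbf 1_K$ the indicator vector. We set $\lambda_{\max}(A_\emptyset)=0$ and $1/0=\infty$.

Call $\theta\in[0,\infty)^n$ a *contact profile* of $G$ if
$$A\preceq\operatorname{diag}(\theta)$$
in the positive semidefinite order. Our bounds treat node $i$ as though it lived in a well-mixed population with $\theta_i$ contacts per person.

**Example 1.** The constant vector $\theta_i=\lambda$ is a contact profile.

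**Example 2.** The degree sequence $\theta_i=d_i$ is a contact profile, because the Laplacian is positive semidefinite.

**Example 3.** A *household network* is a disjoint union of cliques. If every clique has $d+1$ nodes, both profiles above equal $d$. These networks will be nearly extremal.

## 3. Infection Model

We use the discrete-time model of [7], with $\alpha,\beta,\delta\in(0,1]$. Nodes outside a set $K$ are immunized permanently at time zero. Each node of $K$ is initially infected with probability $\alpha$. In each step, an infected node recovers with probability $\delta$, and a susceptible node of $K$ is infected by each infected neighbor independently with probability $\beta$.

Let $P(t)$ be the vector of infection probabilities on $K$. A union bound gives, entrywise,
$$P(t+1)\le\big[(1-\delta)I+\beta A_K\big]P(t). \tag{1}$$
The linearized model takes equality in (1). Call $K$ *stable* if $\beta\lambda_{\max}(A_K)<\delta$. For stable $K$, the total infected time in the linearized model is
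$$\alpha\,\mathbf 1^T(\delta I-\beta A_K)^{-1}\mathbf 1,$$
and otherwise it is infinite. By (1), this quantity bounds the expected infected time of the stochastic process. Our upper bounds therefore apply to both models. Our lower bounds concern the linearized model only.

A *fractional policy* is a vector $x\in[0,1]^n$, where $x_i$ is the unprotected fraction of node $i$. It uses $n-|x|$ doses, where $|x|=\sum_i x_i$. With $X=\operatorname{diag}(x)$, its dynamics are $P(0)=\alpha x$ and $P(t+1)=[(1-\delta)I+\beta XA]P(t)$. Define
$$\varepsilon:=\frac\beta\delta,\qquad B:=\varepsilon A,\qquad H:=X^{1/2}BX^{1/2},\qquad y:=X^{1/2}\mathbf 1,\qquad \rho(x):=\lambda_{\max}(H).$$
Call $x$ *stable* if $\rho(x)<1$. The total infected time is then $(\alpha/\delta)f(x)$, where
$$f(x):=\sum_{\ell\ge0}x^T(BX)^\ell\mathbf 1=\sum_{\ell\ge0}y^TH^\ell y. \tag{2}$$
For $x=\mathbf 1_K$ these definitions agree with the ones above.

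The series (2) defines $f$ on the whole cube, with values in $[0,\infty]$. It has nonnegative coefficients and no constant term. Hence $f$ is nondecreasing in each coordinate, and $f(\gamma x)\le\gamma f(x)$ for $0<\gamma\le1$.

**Lemma 1.** *Let $x\in[0,1]^n$.*

*(a) We have $\sum_{\ell\ge1}\rho(x)^\ell\le\varepsilon f(x)$. Consequently $f(x)$ is finite exactly when $x$ is stable, and each set $\{f\le t\}$ with $t<\infty$ is a compact set of stable policies.*

*(b) If $x$ is stable, then for every set of nodes $F$,*
$$\sum_{i,j\in F}B_{ij}^2x_ix_j\le\varepsilon\sum_{i\in F}x_i.$$

*(c) If $x$ is stable, then $f$ is smooth near $x$, with $\partial_if=z_i^2$ and $\partial_i\partial_jf=2z_iT_{ij}z_j$, where*
$$z:=(I-BX)^{-1}\mathbf 1,\qquad T:=(I-BX)^{-1}B=B+BX^{1/2}(I-H)^{-1}X^{1/2}B.$$

*Proof.* (a) Suppose $\rho=\rho(x)>0$, and let $w\ge0$ be a Perron vector of $H$. Since $B_{ij}\le\varepsilon$, we have $\rho w=Hw\le\varepsilon(y^Tw)y$ entrywise. In particular $y^Tw>0$. Multiplying by $y^TH^\ell$ gives $\rho^{\ell+1}\le\varepsilon\,y^TH^\ell y$, and we sum over $\ell$. If $\rho<1$, the series (2) converges. The sublevel sets are closed because $f$ is an increasing limit of polynomials.

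(b) Let $y_F$ agree with $y$ on $F$ and vanish elsewhere. The left side is at most $\varepsilon\,y_F^THy_F\le\varepsilon\|y_F\|^2$.

(c) Near a stable point, $f=\mathbf 1^TW\mathbf 1$ with $W=X(I-BX)^{-1}$. Differentiating gives
$$dW=(I-XB)^{-1}\,dX\,(I-BX)^{-1},\qquad dz=T\,dX\,z,$$
which yields both derivative formulas. The two expressions for $T$ have the same power series. ∎

The vector $z$ is the Katz–Bonacich centrality. The identity $\partial_if=z_i^2$ is an infinitesimal form of the key player formula of Ballester, Calvó-Armengol and Zenou [3].

## 4. Social Cost

Let $c_v>0$ be the price of a dose and $c_d>0$ the cost of one infected node for one step. The social cost per node of a policy is
$$S(x):=\frac1n\Big[c_v\,(n-|x|)+\frac{\alpha c_d}{\delta}f(x)\Big].$$
For $x=\mathbf 1_K$ this is the social cost defined in [7, Section 6]. We are interested in
$$S^*(G):=\min_K S(\mathbf 1_K).$$

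The benchmark is the optimum found in [7, Section 6.1] for random immunization of an Erdős–Rényi network of mean degree $\theta$:
$$\sigma(\theta):=\min_{\substack{0\le s\le1\\ \beta s\theta<\delta}}\Big[(1-s)c_v+\frac{s\,\alpha c_d}{\delta-\beta s\theta}\Big]. \tag{3}$$
Here $s$ is the fraction left unprotected. The minimum is attained, and $\sigma(\theta)\le c_v$.

### 4.1. Rounding a fractional policy

Our main result is the following.

**Theorem 1.** *For every network $G$ and every stable policy $x^0\in[0,1]^n$, there is a stable set $K$ with*
$$f(\mathbf 1_K)\le f(x^0)\qquad\text{and}\qquad |K|\ge\Big(1-\frac{100\beta}{\delta}\Big)|x^0|-20.$$

The theorem makes no assumption on the degrees or on the distance from the threshold, and the relative loss does not grow with $n$.

The difficulty is that $f$ is convex in each coordinate, so pushing coordinates toward 0 and 1 tends to increase it. By Lemma 1(c), its curvature has three sources:

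- the eigenvalues of $H$ close to 1, which are few and can be avoided;
- the return of infection to a node through its neighbors, which we offset with a penalty $Q$;
- the term $B$ in $T$, which has zero trace and which we offset with a square-root penalty.

**Proof of Theorem 1.** We may assume $\varepsilon\le1/100$ and $|x^0|\ge20$, since otherwise $K=\emptyset$ works. In particular $n\ge20$. Define
$$m(x):=|x|+\frac1{4\varepsilon},\qquad U(x):=\sum_ix_i(1-x_i)+9\varepsilon\,m(x),$$
$$Q(x):=\sum_{i,j}B_{ij}^2\Big(x_i-\frac{x_i^2}2\Big)x_j,$$
and the penalized size
$$\Psi(x):=|x|-24\,Q(x)-40\,\varepsilon\sqrt{m(x)U(x)}.$$
For stable $x$, Lemma 1(b) gives $0\le Q\le\varepsilon|x|$. Also $U\le1.09\,m$, so $40\varepsilon\sqrt{mU}\le42\varepsilon m$. Therefore
$$(1-66\varepsilon)|x|-11\le\Psi(x)\le|x|. \tag{4}$$

We impose the constraint on the disease cost through a steep function of $f$. Put
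$$\gamma:=1-\frac1n,\qquad f_0:=f(\gamma x^0),\qquad h(t):=2n\,(t/f_0)^{n^2}.$$
Then $1\le f_0\le f(x^0)$. Since $\rho(\gamma x^0)\le\gamma$, we also have $f_0\le n/(1-\gamma)=n^2$. For stable $x$, set
$$L(x):=\Psi(x)-h(f(x)).$$

The key step is that $L$ can be increased whenever much of $x$ is fractional.

**Lemma 2.** *Let $\varepsilon\le1/100$, let $x$ be stable, and let $F=\{i:0<x_i<1\}$. If $\sum_{i\in F}x_i>18\,\varepsilon\,m(x)$, then at least one of the following holds:*

*(i) $\partial_iL(x)<-1/3$ for some $i\in F$;*

*(ii) $v^T\nabla^2L(x)\,v>\varepsilon$ for some unit vector $v$ supported on $F$.*

The lemma is proved in the appendix. To apply it, start from $x^1:=\gamma^2x^0$. We have $f(x^1)\le\gamma f_0$, so $h(f(x^1))\le2ne^{-n}\le1$. We also have $|x^1|\ge|x^0|-2$. By (4),
$$L(x^1)\ge-12\qquad\text{and}\qquad L(x^1)\ge(1-66\varepsilon)|x^0|-14.$$

Let $\mathcal R$ be the set of stable policies $x$ with $L(x)\ge L(x^1)$. On $\mathcal R$ we have $h(f(x))\le n+12\le2n$ and $|x|\ge L(x)$. Hence
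$$f(x)\le f_0\qquad\text{and}\qquad|x|\ge(1-66\varepsilon)|x^0|-14\qquad(x\in\mathcal R). \tag{5}$$

By Lemma 1(a), $\mathcal R$ is compact. Thus $L$ attains its maximum over all stable policies at some $x\in\mathcal R$. The coordinates in $F$ can be perturbed freely at this point, so neither alternative of Lemma 2 holds. It follows that
$$\sum_{i\in F}x_i\le18\,\varepsilon\,m(x)=18\varepsilon|x|+\frac92. \tag{6}$$

Take $K=\{i:x_i=1\}$. By monotonicity, $f(\mathbf 1_K)\le f(x)\le f(x^0)$, and so $K$ is stable. By (5) and (6),
$$|K|\ge(1-18\varepsilon)|x|-\frac92\ge(1-84\varepsilon)|x^0|-19,$$
which implies the claim. ∎

### 4.2. Bounds for a fixed network

We can now compare an arbitrary network with the benchmark (3).

**Theorem 2.** *For every network $G$ with contact profile $\theta$,*
$$S^*(G)\le\frac1n\sum_{i=1}^n\Big[\sigma(\theta_i)+100\,c_v\min\Big(\frac\beta\delta,\frac1{\theta_i}\Big)\Big].$$
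*In particular,*
$$S^*(G)\le\sigma(\lambda)+\frac{100\,c_v}{\lambda}\qquad\text{and}\qquad S^*(G)\le\frac1n\sum_{i=1}^n\sigma(d_i)+\frac{100\,c_v\beta}{\delta}.$$

*Proof.* Let $x$ be stable. Apply Theorem 1 to $\nu$ disjoint copies of $G$, each carrying the policy $x$. The social cost of the resulting set is the average of its social costs on the copies. Some copy therefore has cost at most $S(x)+100c_v\varepsilon|x|/n+20c_v/(\nu n)$. Letting $\nu\to\infty$,
$$S^*(G)\le S(x)+100\,c_v\,\varepsilon|x|/n. \tag{7}$$

Now let $x_i$ be a minimizer in (3) for $\theta_i$. Then $\varepsilon x_i\le\min(\varepsilon,1/\theta_i)$, and
$$H\preceq\operatorname{diag}(\varepsilon x_i\theta_i)\prec I.$$
Hence $x$ is stable, and
$$f(x)=y^T(I-H)^{-1}y\le\sum_i\frac{x_i}{1-\varepsilon x_i\theta_i}.$$
This gives $S(x)\le\frac1n\sum_i\sigma(\theta_i)$, and (7) completes the proof. ∎

Inequality (7) also shows that the discrete and fractional optima differ by at most $100c_v\beta/\delta$ on every network.

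### Example: The Erdős–Rényi network

Formula (3) was derived in [7] for random immunization. We show that it is also the limiting optimum over all sets of nodes, however slowly the mean degree grows.

**Proposition 1.** *Let $G\sim G_{n,p}$ with $np\to\infty$. Fix $\alpha,\delta,c_d,c_v$ and $\bar v>0$, and let $\beta=\bar v/(np)$. Then, in probability,*
$$S^*(G)\to\sigma_{\bar v}:=\min_{\substack{0\le s\le1\\ s\bar v<\delta}}\Big[(1-s)c_v+\frac{s\,\alpha c_d}{\delta-s\bar v}\Big].$$

*Proof.* Fix $\eta>0$. The fraction of nodes with $\beta d_i>\bar v+\eta$ tends to zero in probability. The degree form of Theorem 2 then gives $S^*(G)\le\sigma_{\bar v+\eta}+\eta$ with high probability. Evaluating at a minimizer for $\bar v$ shows that $\limsup_{\eta\to0}\sigma_{\bar v+\eta}\le\sigma_{\bar v}$.

For the lower bound, Chernoff's inequality shows that the number of edges inside a given set falls below its mean by $tn^2p$ with probability at most $e^{-t^2n^2p}$. Take a union bound over the $2^n$ sets. With high probability, every $K$ satisfies $\beta\,\mathbf 1^TA_K\mathbf 1\ge n(\bar vs^2-\eta)$, where $s=|K|/n$. For stable $K$, the Cauchy–Schwarz inequality then gives
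$$S(\mathbf 1_K)\ge(1-s)c_v+\frac{\alpha c_d\,s^2}{\delta s-\bar vs^2+\eta},$$
with a positive denominator.

Let $\eta\to0$, and take a convergent sequence of near-minimizers $s$ of the right side. If their limit is 0, the limiting value is at least $c_v\ge\sigma_{\bar v}$. Otherwise the limiting value is either infinite or a value of the function minimized in $\sigma_{\bar v}$. ∎

## 5. Tightness of the Results

### 5.1. Household networks

The main term in Theorem 2 is correct for both of our contact profiles.

**Proposition 2.** *Every household network satisfies*
$$S^*(G)\ge\frac1n\sum_{i=1}^n\Big[\sigma(d_i)-\frac{c_v}{d_i+1}\Big].$$

*Proof.* It suffices to treat one clique on $d+1$ nodes, with a stable set of $j$ unprotected nodes. The cases $d=0$ and $j=0$ follow from $\sigma\le c_v$. Otherwise put $s=(j-1)/d$, so that $s\le\frac j{d+1}\le s+\frac1{d+1}$. The cost per node is
$$c_v\Big(1-\frac j{d+1}\Big)+\frac j{d+1}\cdot\frac{\alpha c_d}{\delta-\beta sd}\ \ge\ \sigma(d)-\frac{c_v}{d+1}.\qquad∎$$

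Thus, for an integer $d\ge1$, the supremum of $S^*$ over networks of spectral radius $d$ lies between $\sigma(d)-c_v/(d+1)$ and $\sigma(d)+100c_v/d$.

The error terms are also necessary. Take many disjoint cliques on $d+1$ nodes, with $\delta/\beta=d$. Every constant policy with value below 1 is stable, whereas every stable set omits a node from each clique. So the constant in Theorem 1 is at least $d/(d+1)$. In the same example $S^*(G)\ge c_v/(d+1)$, while $\sigma(d)\to0$ as $c_d\to0$. Since $d$ is arbitrary, neither theorem holds with a constant below 1 in place of 100.

### 5.2. The need for targeting

Independent random immunization cannot replace the rounding. Consider disjoint cliques of a fixed size $d+1$, with $d\ge\delta/\beta$. If each node is immunized independently with a fixed probability below 1, then with high probability as $n\to\infty$ some clique is missed entirely. The linearized cost is then infinite.

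Correlating the choices is not enough either, if all nodes are to have the same chance. Consider a star with $d$ leaves and $R_0=5/4$, so that $\delta/\beta=0.8\sqrt d$. A stable set containing the center contains fewer than $0.64d$ leaves. Suppose a random set is always stable and contains each node with probability $p$. Counting leaves gives $p\le0.64p+(1-p)$, so $p<0.74$. Such a scheme immunizes more than 26% of the nodes on average, although $1-1/R_0$ is only 20%.

## 6. Extensions

### 6.1. Herd immunity and induced subgraphs

If we ask only for stability, the rounding theorem becomes a statement in extremal graph theory.

**Theorem 3.** *For every graph $G$ with contact profile $\theta$ and every $k>0$, there is a set $K$ with*
$$\lambda_{\max}(A_K)<k\qquad\text{and}\qquad|K|\ge\Big(1-\frac{100}k\Big)\sum_{i=1}^n\min\Big(1,\frac k{\theta_i}\Big).$$
*In particular:*

*(a) if $R_0=\beta\lambda/\delta\ge1$, some set of at most $(1-1/R_0+100/\lambda)\,n$ nodes has a stable complement;*

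*(b) for every $s\in[0,1]$, some set $K$ has $|K|\ge sn$ and $\lambda_{\max}(A_K)<s\lambda+100$.*

*Proof.* We may assume $k>100$. Take $\varepsilon=1/k$. On each of $\nu$ disjoint copies of $G$, set
$$x_i=\Big(1-\frac1\nu\Big)\min\Big(1,\frac k{\theta_i}\Big).$$
Then $H\preceq(1-1/\nu)I$, so Theorem 1 applies. One copy contains a stable set of size at least
$$\Big(1-\frac{100}k\Big)\Big(1-\frac1\nu\Big)\sum_{i=1}^n\min\Big(1,\frac k{\theta_i}\Big)-\frac{20}\nu.$$
Letting $\nu\to\infty$ proves the first claim.

For (a), take $\theta_i=\lambda$ and $k=\delta/\beta$. For (b), take $\theta_i=\lambda$ and $k=s\lambda+100$ if this is at most $\lambda$. Otherwise let $K$ contain every node. ∎

The cliques of Section 5.1 show that the constant is again at least 1.

With $\theta_i=d_i$, the fractional policy in this proof is the proportional immunization of Pastor-Satorras and Vespignani [13]. Theorem 3 shows that its mean-field dose count can be achieved by node removal on every network, up to the stated error.

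For comparison, when $k$ is an integer, Alon, Kahn and Seymour [1] find a $(k-1)$-degenerate induced subgraph on at least $\sum_i\min(1,k/(d_i+1))$ nodes. A graph with spectral radius below $k$ is $(k-1)$-degenerate, whereas even a tree can have arbitrarily large spectral radius. Theorem 3 obtains the stronger property at the price of a factor $1-O(1/k)$.

### 6.2. Computing the set

The proof of Theorem 1 takes a global maximum, but local steps suffice.

**Proposition 3.** *Given $x^0$, a set as in Theorem 1 can be found with a number of real-number operations (arithmetic, comparisons and square roots) that is polynomial in $n$ and $\delta/\beta$.*

*Proof.* We keep the notation of Section 4.1. On $\mathcal R$ we have $f\le n^2$, so Lemma 1(a) gives $1/(1-\rho)\le1+\varepsilon n^2\le n^2$. Moreover,
$$\|H(x')-H(x)\|\le2\|B\|\,\|x'-x\|^{1/2}.$$
Hence points of the cube within an inverse polynomial distance of $\mathcal R$ are stable and satisfy $1/(1-\rho)\le2n^2$.

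At these points the entries of $T$ and of $z=\mathbf 1+Tx$ are polynomially bounded. Since $\partial_jz_i=T_{ij}z_j$ and $\partial_lT_{ij}=T_{il}T_{lj}$, so are the first three derivatives of $f$. After shrinking the distance by a polynomial factor, we also have $f\le(1+n^{-2})f_0$, which bounds the first three derivatives of $h$ polynomially. Those of $\Psi$ are polynomially bounded because $m,U\ge1$.

There is therefore a polynomial $\Lambda\ge1$ such that, within distance $1/\Lambda$ of $\mathcal R$ in the cube, the second and third derivatives of $L$ along unit vectors are at most $\Lambda$ in absolute value.

Start at $x^1$. While (6) fails, use Lemma 2 to choose a unit vector $v$ supported on $F$. In case (i), take $v=-e_i$. In case (ii), find $v$ by symmetric Gaussian elimination and choose its sign so that $\nabla L\cdot v\ge0$. In both cases, Taylor's theorem gives
$$L(x+tv)\ge L(x)+\varepsilon t^2/4$$
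for $0\le t\le\varepsilon/\Lambda$, as long as $x+tv$ stays in the cube.

Move until $t=\varepsilon/\Lambda$ or a coordinate in $F$ reaches 0 or 1. The point remains in $\mathcal R$, and integer coordinates never move again. At most $n$ steps are cut short. Every other step increases $L$ by at least $\varepsilon^3/(4\Lambda^2)$, and $-12\le L\le n$ on $\mathcal R$. So (6) holds after polynomially many steps, and we output $K=\{i:x_i=1\}$. ∎

The proofs of Theorem 1 and Proposition 3 use only that $B$ is symmetric, with zero diagonal and entries in $[0,\varepsilon]$. Both results therefore extend to symmetric edge-dependent infection rates $\beta_{ij}\le\beta$.

## 7. Conclusion

The Erdős–Rényi social cost of [7] is the worst case among undirected networks with a given spectral radius, up to an error of optimal order $c_v/\lambda$. The underlying reason is that fractional immunization can be turned into node removal at a relative loss of $O(\beta/\delta)$, with no increase in disease cost.

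We have not determined the best constant, which lies between 1 and 100. The clique examples suggest an exact question: for $0<k\le\lambda$, does every graph have an induced subgraph on at least $kn/(\lambda+1)$ nodes with spectral radius below $k$? Directed networks and node-dependent prices are also outside the scope of our argument.

## Appendix. Proof of Lemma 2

All functions are evaluated at $x$. Write
$$u:=\sum_{i\in F}x_i,\qquad q_i:=\sum_jB_{ij}^2x_j,\qquad g:=\sqrt{m/U},\qquad r:=4\varepsilon m=4\varepsilon|x|+1.$$
Since $9\varepsilon m\le U\le1.09\,m$, we have
$$\frac14\le g\le\frac1{3\sqrt\varepsilon}. \tag{8}$$
We assume that $u>18\varepsilon m$ and that both (i) and (ii) fail, and derive a contradiction.

**Step 1: Derivatives of the penalties.** Because $B$ has zero diagonal,
$$\partial_iQ=(1-x_i)q_i+\sum_jB_{ij}^2\Big(x_j-\frac{x_j^2}2\Big)\ge0,$$
$$\partial_i^2Q=-q_i,\qquad\partial_i\partial_jQ=B_{ij}^2(2-x_i-x_j)\quad(i\ne j).$$
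For the second penalty,
$$\partial_i\sqrt{mU}=\frac1{2g}+\frac g2(1-2x_i+9\varepsilon)\ge-\frac g2.$$
The map $(m,U)\mapsto\sqrt{mU}$ is concave, $m$ is affine in $x$, and $\nabla^2U=-2I$. The chain rule therefore gives $\nabla^2\sqrt{mU}\preceq-gI$.

Combining these facts with (8), we obtain
$$\partial_i\Psi\le1+20\varepsilon g\le\frac53 \tag{9}$$
and, for every vector $v$,
$$v^T\nabla^2\Psi\,v\ge\sum_i(24q_i+40\varepsilon g)v_i^2-24\sum_{i\ne j}B_{ij}^2(2-x_i-x_j)v_iv_j. \tag{10}$$

**Step 2: The first-order condition.** Put $\zeta_i:=\sqrt{h'(f)}\,z_i$ and $Z:=\operatorname{diag}(\zeta)$. By Lemma 1(c), $\zeta_i^2=\partial_i\Psi-\partial_iL$. Since (i) fails, (9) gives
$$\zeta_i^2\le2\qquad(i\in F). \tag{11}$$
Lemma 1(c) also gives
$$\nabla^2L=\nabla^2\Psi-h''(f)\,\nabla f\,\nabla f^T-2ZTZ. \tag{12}$$

**Step 3: Removing the nearly critical directions.** Let $E$ be the span of the eigenvectors of $H$ with eigenvalue above $1/2$. By Lemma 1(b),
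$$\dim E\le4\operatorname{tr}H^2\le4\varepsilon|x|.$$
Identify $\mathbb R^F$ with the vectors supported on $F$, and define
$$\mathcal V:=\{v\in\mathbb R^F:\ \nabla f\cdot v=0,\ \ X^{1/2}BZv\perp E\}.$$
This subspace has codimension at most $r$ in $\mathbb R^F$. On $E^\perp$ we have $(I-H)^{-1}\preceq2I$. Hence, for $v\in\mathcal V$,
$$v^TZTZv\le v^TZBZv+2\,v^TZBXBZv. \tag{13}$$

Since (ii) fails, $v^T\nabla^2L\,v\le\varepsilon\|v\|^2\le4\varepsilon g\|v\|^2$ on $\mathbb R^F$. Together with (10), (12) and (13), this yields
$$v^T\Delta v\le v^TNv+v^T\Gamma v\qquad(v\in\mathcal V), \tag{14}$$
where
$$\Delta:=\operatorname{diag}(24q_i+36\varepsilon g),\qquad\Gamma:=4ZBXBZ,$$
$$N_{ij}:=2\zeta_i\zeta_jB_{ij}+24B_{ij}^2(2-x_i-x_j).$$

Normalize by setting $\hat N:=\Delta^{-1/2}N\Delta^{-1/2}$ and $\hat\Gamma:=\Delta^{-1/2}\Gamma\Delta^{-1/2}$. The matrix $\hat\Gamma$ is positive semidefinite, and $\hat N$ has zero diagonal. For $i,j\in F$, inequality (11) gives
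$$\hat\Gamma_{ii}=\frac{4\zeta_i^2q_i}{24q_i+36\varepsilon g}\le\frac13,\qquad|\hat N_{ij}|\le\frac{(4+48\varepsilon)B_{ij}}{36\varepsilon g}\le\frac{B_{ij}}{8\varepsilon g}. \tag{15}$$

**Step 4: A trace inequality.** Fix any $J\subseteq F$, and let a subscript $J$ denote a principal submatrix. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\Delta^{1/2}(\mathcal V\cap\mathbb R^J)$. Then $I-\Pi$ has rank at most $r$. Apply (14) to $v=\Delta^{-1/2}w$, and sum over $w$ in an orthonormal basis of the range of $\Pi$. This gives
$$|J|-r\le\operatorname{tr}\Pi\le\operatorname{tr}(\Pi\hat N_J)+\operatorname{tr}(\Pi\hat\Gamma_J).$$

By (15), the last term is at most $\operatorname{tr}\hat\Gamma_J\le|J|/3$. Since $\operatorname{tr}\hat N_J=0$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}(\Pi\hat N_J)=-\operatorname{tr}\big((I-\Pi)\hat N_J\big)\le\sqrt r\,\Big(\sum_{i,j\in J}\hat N_{ij}^2\Big)^{1/2}.$$
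Using (15) once more, we conclude that
$$\frac23|J|\le r+\frac{\sqrt r}{8\varepsilon g}\Big(\sum_{i,j\in J}B_{ij}^2\Big)^{1/2}\qquad\text{for every }J\subseteq F. \tag{16}$$

**Step 5: Averaging.** Form $J$ by including each $i\in F$ independently with probability $x_i$. Then $\mathbb E|J|=u$. Since $B$ has zero diagonal, Lemma 1(b) gives
$$\mathbb E\sum_{i,j\in J}B_{ij}^2=\sum_{i,j\in F}B_{ij}^2x_ix_j\le\varepsilon u.$$
Taking expectations in (16) and applying Jensen's inequality,
$$\frac23u\le r+\frac{\sqrt{r\varepsilon u}}{8\varepsilon g}=4\varepsilon m+\frac14\sqrt{Uu}.$$

The assumption $u>18\varepsilon m$ gives $4\varepsilon m<\frac29u$ and $U\le u+9\varepsilon m<\frac32u$. The right side is therefore less than
$$\Big(\frac29+\frac14\sqrt{\frac32}\Big)u<\frac23u,$$
a contradiction. This proves Lemma 2. ∎
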